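# A Noise Budget for Likelihood Ratio Sensitivity Estimators in Markovian Models of Highly Dependable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments suggest that, for highly dependable systems, a likelihood ratio gradient estimate is about as accurate as the estimate of the measure itself. At a given set of rates this can fail by any factor. We ask how much excess noise one model can have *in total*, as a common factor $\rho$ on its failure rates runs through all orders of magnitude. We treat finite Markovian models in which repair is never deferred, one failure disables at most $b$ components, and system failure needs at least $d\ge2$ failures.

For direct simulation of the probability that a regenerative cycle fails, the excess noise of the $\rho$-sensitivity, integrated over $\rho<1/b$ on a nearly logarithmic scale, is at most $1/(d-1)$. This constant is sharp. For the ratio estimators of unavailability and mean time to failure, under direct simulation or importance sampling that does not depend on $\rho$, the two relative errors agree to within a factor $1\pm\eta$ outside a set of $\rho\le1$ of logarithmic measure $O(\eta^{-1}\log(M\kappa/\eta))$. Here $M$ bounds the second moments of the importance sampler at the values of $\rho$ considered, $\kappa$ is the spread of the repair rates, and the implied constant depends only on $b$. No bound involves the number of states or components.

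KEYWORDS: dependability, gradient estimation, likelihood ratios, failure biasing, exceptional sets.

## 1 Introduction

This paper concerns the noise of likelihood ratio gradient estimators in simulations of highly dependable systems. Nakayama, Goyal and Glynn [8] found, on very large models, that the largest sensitivities are estimated about as accurately as the measure itself. They verified this for two small examples and asked for a general proof. Nakayama [5], [6], [7] developed the general asymptotic theory in the framework of [10], where the model is fixed and its failure rates tend to zero. The constants in such results depend on the model, and so does the point at which the limit becomes relevant.

We ask a different question. Multiply all the failure rates of one model by a common factor, the *load*. Can a sufficiently intricate system have a noisy load sensitivity in decade after decade of loads? For the models of Section 2 it cannot. Our contributions are the following.

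1. For direct simulation of the cycle failure probability, the integrated excess noise is at most $1/(d-1)$. This is sharp, although no bound holds at any single load. For the mean time to failure (MTTF) at small loads, the total excess noise below a load is determined, up to a small error, by the sensitivity at that load.

2. It is observed in [8] that importance sampling improves the measure and its gradient by about the same factor. For the cycle failure probability we prove an averaged form of this, with explicit constants, for every change of measure that does not depend on the load.

3. For the ratio estimators of [8], we bound the set of loads at which the two relative errors differ. Off that set we also bound the error of the whole gradient, repair rates included. To our knowledge, these are the first comparisons of the two errors that are uniform over models. The order of the bound is attained for direct simulation of unavailability when the repair rates are widely spread.

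4. For direct simulation of unreliability, we give a budget for any single rate in any finite chain. It covers the range where the relative sensitivity is not small, and it grows with the horizon.

The underlying calculus is classical. Rosenbloom [9] used the fact that the variance of a power series distribution is the derivative of its mean. Concentration of the terms of a power series outside a set of finite logarithmic measure is the subject of Wiman–Valiron theory [4]. What we add is the connection with gradient estimation, a change of scale that makes the argument exact for repairable systems, and the treatment of weighted and ratio estimators. Other related work fixes the parameter: [2] bounds the size of rare-event sensitivities, and [1] optimizes one sampling density for a probability and its sensitivities.

Section 2 describes the model. Sections 3 and 4 state the results for transient and regenerative measures, and Section 5 relates them to the experiments of [8]. Section 6 lists open problems. All proofs are in the Appendix.

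## 2 Problem Setting

### 2.1 Markovian Model

We consider a finite irreducible continuous-time Markov chain started in state $0$, where every component works. Let $F$ be the set of down states and $\ell(i)$ the number of failed components in state $i$. A *failure* transition raises $\ell$ by at most $b$, which allows failure propagation. A *repair* transition lowers $\ell$ and never brings the system down. Let $d\ge2$ be the least number of failure transitions on a path from $0$ to $F$.

Every failure rate is a fixed multiple of the load $\rho$, and the repair rates are fixed. In state $i$ the total failure rate is $\rho a(i)$, the total repair rate is $\beta(i)$, and $q(i)=\rho a(i)+\beta(i)$. We normalize so that
$$a(i)\le1\quad\text{for all } i,\qquad 1\le\beta(i)\le\kappa\,\ell(i)\quad\text{for } i\ne0 .$$
Thus $\rho$ compares the largest total failure rate with the smallest total repair rate. The individual failure rates may differ by any factor. The repair discipline and the set $F$ are otherwise arbitrary.

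A prime denotes $\rho\,d/d\rho$. So $r'$ is the sum of the sensitivities of a measure $r$, in the sense of [8], to all the failure rates. The *logarithmic measure* of a set of loads is $\int d\rho/\rho$ over that set. The letter $C$ and the symbol $O(\cdot)$ involve only constants that depend on $b$.

### 2.2 Sample Paths

As in [8], regenerative measures are simulated on the embedded chain, with holding times replaced by their means. A *cycle* runs from $0$ to the first return to $0$. Its *stopped path* ends on the first entry to $F\cup\{0\}$. Let $A$ be the event that the stopped path ends in $F$, and put $\gamma=P(A)$.

Let $\omega=(X_0,\dots,X_\tau)$ be a cycle or a stopped path with $N$ failure transitions. It has at most $bN$ repairs, so $\tau\le(b+1)N$. The law of its first step does not depend on $\rho$. Its score is therefore
$$S=\frac{P(\omega)'}{P(\omega)}=N-1-\sum_{k=1}^{\tau-1}p_k,\qquad p_k=\frac{c_k\rho}{1+c_k\rho},\qquad c_k=\frac{a(X_k)}{\beta(X_k)}\le1. \tag{2.1}$$
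We write $n$ for the number of failures in the stopped path, not counting the first.

## 3 Transient Performance Measures

This section needs no assumption on the chain except finiteness. Let $\theta$ multiply the rates of any chosen set of transitions, such as the failures of one component type. Let $\Lambda(\theta)$ be the horizon $t$ times the largest total rate of these transitions in any state.

Let $D$ be the event that $F$ is hit by time $t$, and suppose $P(D)>0$. The likelihood ratio estimator of the sensitivity of the unreliability $P(D)$ is $S1_D$, where $S$ is here the continuous-time score in $\log\theta$, stopped on hitting $F$. The relative sensitivity is $e=E[S\mid D]$. The relative second moment of $S1_D$ is $R=E[S^2\mid D]/e^2$ times that of $1_D$.

Theorem 1 states that, for all $\delta>0$ and $\theta_0>0$,
$$\int_{\{\theta\le\theta_0:\ e(\theta)\ge\delta\}}(R-1)\,\frac{d\theta}{\theta}\ \le\ \frac1\delta+\frac{\Lambda(\theta_0)}{\delta^2}. \tag{3.1}$$
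So when $\Lambda(\theta_0)$ is moderate, a large sensitivity can be noisy only over a short range of its own parameter.

## 4 Regenerative Performance Measures

Suppose that stopped paths are drawn from a law $\pi$, and let $L=P/\pi$. The estimators $L1_A$ of $\gamma$ and $LS1_A$ of $\gamma'$ have relative second moments
$$V_0=\frac1{\gamma^2}\sum_{\omega\in A}\frac{P(\omega)^2}{\pi(\omega)},\qquad V_1=\frac1{(\gamma')^2}\sum_{\omega\in A}\frac{P(\omega)^2S(\omega)^2}{\pi(\omega)} .$$
Each is one plus a squared coefficient of variation. We call $R=V_1/V_0$ the *noise ratio*. The natural scale for the load turns out to be
$$v=\log\frac{\rho}{(1+\rho)^{b+1}},\qquad dv=\frac{1-b\rho}{1+\rho}\,\frac{d\rho}{\rho},\qquad 0<\rho<1/b .$$

### 4.1 Direct Simulation

When $\pi=P$ we have $R\ge1$, and Theorem 2 gives
$$\int_{0<\rho<1/b}(R-1)\,dv\ \le\ \frac1{d-1}. \tag{4.1}$$
The range of integration has infinite length, while the right side never exceeds one.

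### 4.2 Importance Sampling

Call a sampling scheme *load-free* if it has three properties:

- The law $\pi$ of the stopped path does not depend on $\rho$.
- Every possible stopped path has positive probability under $\pi$.
- After $F$ is hit, the original transition probabilities are used.

The Bias1/Ratio, Bias1/Balancing and Bias1/Bias2 schemes of [3], [8] are load-free.

Suppose that such a scheme has $V_0\le M$ on an open subinterval of $(0,1/b)$. Theorem 3 states that, for any $\rho_1<\rho_2$ in that interval,
$$-\frac{\log M}{d-1}\ \le\ \int_{\rho_1<\rho<\rho_2}\log R\;dv\ \le\ \frac{\log M+1/2}{d-1}. \tag{4.2}$$
Over a long range of loads, the geometric mean of $R$ is therefore close to one.

### 4.3 The Ratio Estimators

For the steady-state unavailability $U$, a sample is a cycle and $G=\sum_{k<\tau}1_F(X_k)/q(X_k)$. For the MTTF, a sample is a stopped path and $G=1_A$. In both cases put $H=\sum_{k<\tau}1/q(X_k)$. Then $U=EG/EH$ and $\mathrm{MTTF}=EH/EG$ (see [3]). Define
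$$x_\omega=q(0)P(\omega)G(\omega),\qquad y_\omega=q(0)P(\omega)H(\omega),\qquad g=\sum_\omega x_\omega,\qquad h=\sum_\omega y_\omega .$$
Either measure is then $r=(g/h)^{\pm1}$. Put $e=g'/g-h'/h$, so that $r'=\pm er$.

Let $\pi$ now denote the law of a whole sample. The estimator of $r$ replaces $g$ and $h$ by the averages of $x/\pi$ and $y/\pi$ over one run. The gradient estimator is its derivative with $\pi$ held fixed. This is the estimator of [8, Sections 4.1 and 4.2], because the common factor $q(0)$ cancels. Write
$$w=\frac xg-\frac yh,\qquad \|\xi\|^2=\sum_\omega\frac{\xi_\omega^2}{\pi(\omega)} .$$
By the delta method, the two estimators have influence functions $\pm rw/\pi$ and $\pm(rw)'/\pi$. Their asymptotic relative standard deviations per sample are thus
$$\sigma_0=\|w\|,\qquad \sigma_1=\|w\pm w'/e\|. \tag{4.3}$$

For direct simulation of the MTTF and $\rho_0\le1/C$, Theorem 4 gives the identity
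$$\int_0^{\rho_0}\Big|\frac{\sigma_1^2}{\sigma_0^2}-1\Big|\,\frac{d\rho}{\rho}=\frac1d-\frac1{e(\rho_0)}+O(\rho_0). \tag{4.4}$$

The general result covers both measures and both kinds of sampling. For a load-free scheme, call a load *$M$-regular* if $V_0\le M$ and $L$ has second moment at most $M$ under $\pi$. For direct simulation, put $M=1$ and call every load regular.

Let $0<\eta\le1/2$. Theorem 5 provides an exceptional set of logarithmic measure at most
$$C\,\eta^{-1}\log(M\kappa/\eta). \tag{4.5}$$
At every $M$-regular load $\rho\le1$ outside this set,
$$\Big|\frac{\sigma_1}{\sigma_0}-1\Big|\ \le\ \frac{\|w'\|}{e\,\|w\|}\ \le\ \eta . \tag{4.6}$$
The middle term also has a meaning. It is the relative error of the estimate of $r'/r$, divided by the relative error of the estimate of $r$.

The same exceptional set serves for all parameters. Let $\nabla$ be the gradient with respect to the logarithms of any family of parameters, and suppose that every transition rate satisfies $|\nabla\log q(i,j)|\le1$ in Euclidean norm. The failure and repair rates of all the component types form such a family. Then the asymptotic variances $\varsigma_k^2$ of the estimators of the coordinates of $\nabla r$ satisfy
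$$\sum_k\varsigma_k^2\ \le\ C\,(r')^2\sigma_0^2 . \tag{4.7}$$
In particular, any sensitivity of size at least $\delta|r'|$ has relative error at most $C\sigma_0/\delta$.

### 4.4 Two Examples

**A ladder.** Let $z_1,\dots,z_J$ be a probability vector with $z_J>0$. The up states are $0,\dots,J$, and there is a down state $j^*$ for each $j$ with $z_j>0$.

Failures occur at total rate $\rho$ in every up state, and they take $0$ to $1$. From $j\ge1$, a failure leads to $j^*$ with probability $z_j/(z_j+\dots+z_J)$, and to $j+1$ otherwise. A repair returns the system to $0$. It occurs at rate $1$ from an up state $j\ge1$ and at rate $\beta_j$ from $j^*$.

This is a model with imperfect coverage and group repair, and it has $b=1$. With $p=\rho/(1+\rho)$, the cycle through $j^*$ has probability $z_jp^j$. Proposition 1 uses ladders to show three things:

- At any prescribed load, $R$ can be arbitrarily large.
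- The constant in (4.1) is best possible.
- For $\kappa\ge\max(1/\eta,10^4)$ and $\eta\le1/4$, the order of (4.5) is attained by direct simulation of $U$.

**A queue.** Take the birth and death chain on $\{0,\dots,k\}$ with failure rate $\rho$, repair rate $1$ and $F=\{k\}$. Proposition 2 shows that $R\to\infty$ as $k\to\infty$, at every $\rho>1$. So for $b=1$, the range of loads in (4.1) cannot be enlarged.

## 5 Relation to the Reported Experiments

The balanced computing system of [8] has $b=2$ and $d=2$. Its total failure rate is at most $0.008$ per hour and its slowest repair rate is $0.5$ per hour, so $\rho=0.016$. Consider any model with these values of $b$ and $d$, however large. By (4.1), the loads below $0.016$ at which direct simulation has $R\ge2$ occupy less than half a decade in total.

The parallel systems in Table 1 of [8] have loads $0.05$, $0.35$, $0.74$, $1.10$, $1.43$ and $1.73$. The reported ratios of relative half-widths are $1.00$, $1.07$, $1.12$, $1.38$, $1.28$ and $1.58$. The three largest ratios occur above the threshold $\rho=1$. This is consistent with our results, though not implied by them.

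## 6 Summary and Directions for Future Work

The observation of [8] can fail at any one load. In the models considered here, however, its failures are confined to a total range of loads that does not grow with the size of the system. We have not located that range for a given model, and we have not optimized the constants $C$. The following problems remain.

1. Find comparable bounds when repair may be deferred, so that the chain has cycles of high probability.
2. Treat changes of measure that depend on the load, including forcing for transient measures.
3. Find a sharp budget for a single repair rate varied by itself.

## 7 Appendix

Theorem 1 uses only the setting of Section 3. All the other results assume the model of Section 2.1, namely:

A1. The chain is finite and irreducible, and $F$ is a nonempty set of states not containing $0$.

A2. The nonnegative integer function $\ell$ vanishes only at $0$. A failure raises it by between $1$ and $b$, and a repair lowers it. No repair leads from an up state into $F$.

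A3. Failure rates are proportional to $\rho$, and repair rates are fixed. Also $a\le1$ everywhere, and $1\le\beta\le\kappa\ell$ off state $0$.

A4. $d\ge2$.

**Theorem 1** *In the setting of Section 3, (3.1) holds.*

**Proof.** In this proof a prime denotes $\theta\,d/d\theta$. Let $N$ count the chosen transitions up to the hitting time of $F$, and let $I$ be their integrated rate. On $D$ we have $0\le I\le\Lambda$. The path density is $\theta^N\exp(-I)$ times a factor free of $\theta$, and $I$ is proportional to $\theta$. Hence $S=N-I$ and $S'=-I$.

The count of chosen transitions up to time $t$ is dominated by a Poisson variable, so we may differentiate twice under the expectation. This gives $e'=\operatorname{Var}(S\mid D)-E[I\mid D]$. Where $e\ge\delta$, it follows that
$$0\le R-1\le e'/e^2+\Lambda/\delta^2 .$$
Over the part of a compact interval where $e\ge\delta$, the first term integrates to an increment of $-1/\max(e,\delta)$. That increment is at most $1/\delta$. Finally, $\int_0^{\theta_0}\Lambda\,d\theta/\theta=\Lambda(\theta_0)$. ∎

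The next lemma explains the scale $v$. The score $S$ decreases with the load, but the score with respect to $v$ does not.

**Lemma 1** *For each stopped path in $A$, the function $s=d\log P(\omega)/dv$ is nondecreasing on $0<\rho<1/b$, and $s\ge n\ge d-1$.*

**Proof.** Let $m$ be the number of repairs, so that $\tau-1=n+m$. The last step is a failure, and only $n$ failures precede it. Hence $m\le bn$. Using (2.1) and the identity
$$(1+\rho)p_k=\rho-\frac{(1-c_k)\rho}{1+c_k\rho},$$
we obtain
$$s=\frac{1+\rho}{1-b\rho}\,S=n+\frac1{1-b\rho}\Big[(bn-m)\rho+\sum_{k=1}^{\tau-1}\frac{(1-c_k)\rho}{1+c_k\rho}\Big].$$
Every term in the bracket is nonnegative and nondecreasing in $\rho$. ∎

This formula also shows that $s$ and $ds/dv$ are locally bounded by multiples of $n$. Moreover, lowering $v$ by $\Delta$ multiplies $P(\omega)$ by at most $\exp(-n\Delta)$. So the series in the next two proofs can be differentiated twice term by term, below any load in $(0,1/b)$ at which they converge.

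**Theorem 2** *Under direct simulation, (4.1) holds.*

**Proof.** Put $e_1=d\log\gamma/dv=E[s\mid A]$. By Lemma 1, $e_1\ge d-1$ and
$$\frac{de_1}{dv}=\operatorname{Var}(s\mid A)+E\Big[\frac{ds}{dv}\Bigm|A\Big]\ge\operatorname{Var}(s\mid A).$$
Since $s$ is a deterministic multiple of $S$,
$$R-1=\frac{\operatorname{Var}(s\mid A)}{e_1^2}\le\frac{d}{dv}\Big(-\frac1{e_1}\Big).$$
Integrating proves the result. ∎

**Theorem 3** *For a load-free scheme with $V_0\le M$ on an open subinterval of $(0,1/b)$, (4.2) holds.*

**Proof.** Let $e_2$ and $W$ be the mean and variance of $s$ under the law on $A$ proportional to $P^2/\pi$. As before, $e_2\ge d-1$ and $de_2/dv\ge2W$. The function $f=\log V_0$ takes values in $[0,\log M]$, and $df/dv=2(e_2-e_1)$. Also $R=(e_2/e_1)^2(1+W/e_2^2)$. The inequalities $1-1/\xi\le\log\xi\le\xi-1$ now give
$$\frac1{e_2}\frac{df}{dv}\ \le\ \log R\ \le\ \frac1{e_1}\frac{df}{dv}+\frac1{2e_2^2}\frac{de_2}{dv}.$$

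Both $1/e_1$ and $1/e_2$ are positive, nonincreasing and at most $1/(d-1)$. By the second mean value theorem, the integral of either one against $df$ is at most $(\log M)/(d-1)$ in absolute value. The last term integrates to at most $1/(2(d-1))$. ∎

We turn to the ratio estimators. From now on $\rho\le\rho_*$, where $\rho_*$ is a sufficiently small constant depending on $b$. For a stopped path with $n\ge1$ we have $\tau\le2(b+1)n$, so (2.1) gives
$$n/2\ \le\ \bigl(1-2(b+1)\rho\bigr)n\ \le\ S\ \le\ n. \tag{7.1}$$
Let $n^+=N-1-n$ be the number of failures in a sample after the end of its stopped path $\omega^-$. It is zero unless the sample is a cycle that hits $F$.

**Lemma 2** *We have $\gamma\le C\rho$ and $E[N^4;N\ge2]\le C\rho$. If $0<\varepsilon\le1$ and $\rho\le\varepsilon/C$, then*
$$E[N^4;\,n^+>\varepsilon n\mid\omega^-]\le C\rho/\varepsilon^5 .$$
*In particular, $E[N^4\mid\omega^-]\le C(n+1)^4$.*

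**Proof.** Suppose $N_0\ge1$ failures have occurred in the current cycle. If $k$ more occur, they do so within the next $(b+1)(N_0+k)$ steps. Each step before the end of the cycle is a failure with conditional probability at most $\rho$. So the probability of at least $k$ more failures is at most
$$\binom{(b+1)(N_0+k)}{k}\rho^k\le\bigl(C\rho(1+N_0/k)\bigr)^k .$$
Taking $N_0=1$ gives $P(N>k)\le(C\rho)^k$. This proves the first two claims, since $N\ge2$ on $A$.

On $A$, take $N_0=n+1\le2n$. If $n^+=k>\varepsilon n$, then $1+N_0/k\le3/\varepsilon$ and $N\le3k/\varepsilon$. Summing $(3k/\varepsilon)^4(C\rho/\varepsilon)^k$ over $k\ge1$ gives the third claim. The last claim follows by taking $\varepsilon=1$. ∎

**Lemma 3** *We have $h=1+O(\rho)$, $h'=O(\rho)$ and $|y/h-P|\le C\rho NP$. Moreover, $|(y/h)'|\le C\rho P$ when $N=1$, and $|(y/h)'|\le CN^2P$ when $N\ge2$.*

**Proof.** Write $y=P\tilde H$, where
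$$\tilde H=1+\rho a(0)\sum_{k=1}^{\tau-1}\frac1{q(X_k)} .$$
Then $1\le\tilde H\le1+\rho\tau$ and $0\le\tilde H'\le\rho\tau$. Also $y'/P=\tilde HS+\tilde H'$. By (2.1), this is $O(\rho)$ when $N=1$ and $O(N^2)$ in general. Lemma 2 now gives the estimates for $h$ and $h'$, and the remaining claims follow. ∎

**Theorem 4** *For direct simulation of the MTTF and $\rho_0\le\rho_*$, (4.4) holds.*

**Proof.** Put $e_\gamma=\gamma'/\gamma=E[S\mid A]$, which is at least $1/2$ by (7.1). By Lemmas 2 and 3, $e=1+e_\gamma+O(\rho)$ and
$$\frac wP=\frac{1_A}\gamma-1+O(\rho),\qquad \frac{w'}P=\frac{1_A(S-e_\gamma)}\gamma+O(\sqrt\rho),$$
where the errors are measured in $L^2(P)$.

The two main terms are orthogonal. Their squared norms are $(1-\gamma)/\gamma$ and $\operatorname{Var}(S\mid A)/\gamma$. Since $\gamma\le C\rho$, (4.3) yields
$$\frac{\sigma_1^2}{\sigma_0^2}=(1+Q)(1+O(\rho)),\qquad Q=\frac{\operatorname{Var}(S\mid A)}{(1+e_\gamma)^2}.$$

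Next, $e_\gamma'=\operatorname{Var}(S\mid A)+E[S'\mid A]$. On $A$ we have $0\le-S'=\sum_kp_k(1-p_k)\le C\rho S$, by (7.1). Hence $Q=e_\gamma'/(1+e_\gamma)^2+O(\rho)$.

Finally, $\gamma$ is a rational function of $\rho$ that vanishes to order exactly $d-1$ at zero. So $e_\gamma\to d-1$ as $\rho\to0$, and
$$\int_0^{\rho_0}Q\,\frac{d\rho}\rho=\frac1d-\frac1{1+e_\gamma(\rho_0)}+O(\rho_0).$$
This implies (4.4). ∎

The next lemma says that, at most loads, a single number of failures dominates both the mean and the second moment.

**Lemma 4** *Let $0<\varepsilon\le1/8$ and $K,M\ge1$. Let $\phi_j(u)$ and $\psi_j(u)$, $j\ge1$, be nonnegative functions on a half-line, with finite sums $\phi>0$ and $\psi$. Suppose that increasing $u$ by any $\Delta>0$ multiplies $\phi_j$ and $\sqrt{\psi_j}$ by factors between $\exp((1-\varepsilon/4)j\Delta)$ and $\exp(j\Delta)$.*

*Then, for each $u$ outside a set of Lebesgue measure at most $C\varepsilon^{-1}\log(MK/\varepsilon)$, there is an integer $\nu\ge1$ such that*
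$$\sum_{|j-\nu|>4\varepsilon\nu}(j+\nu)^4\,\frac{\phi_j}{\phi}\le\frac CK .$$
*If also $1\le\psi/\phi^2\le M$ at $u$, the same bound holds for $\psi_j/\psi$, with the same $\nu$.*

**Proof.** Define thresholds by $t_0=1$ and $t_{i+1}=t_i+\Delta_i$, where $\Delta_i=\lceil\varepsilon t_i\rceil$. Note that $t_{i+1}\le2t_i$. Put
$$\phi_i^-=\sum_{j\le t_i}\phi_j,\qquad \phi_i^+=\sum_{j\ge t_{i+1}}\phi_j,\qquad T_i=3MKt_i^6,$$
and define $\psi_i^\pm$ in the same way. Consider the three ratios
$$\phi_i^+/\phi_i^-,\qquad \sqrt{\psi_i^+}\big/\phi_i^-,\qquad \phi_i^+\big/\sqrt{\psi_i^-}.$$
Unless its numerator or denominator vanishes identically, each has a logarithm that grows at rate at least $(1-\varepsilon/4)t_{i+1}-t_i\ge\Delta_i/2$. So each ratio lies in $[1/T_i,T_i]$ on a set of measure at most $4(\log T_i)/\Delta_i$. We remove all these sets.

At most $1/\varepsilon$ thresholds satisfy $t_i\le1/\varepsilon$. The later ones, indexed by $k\ge0$, lie between $(1+\varepsilon)^k/\varepsilon$ and $2(1+2\varepsilon)^k/\varepsilon$, and have $\Delta_i\ge(1+\varepsilon)^k$. Summing over $i$ shows that the removed measure is at most $C\varepsilon^{-1}\log(MK/\varepsilon)$.

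Fix a remaining $u$, and let $\nu$ be a median of $(\phi_j/\phi)$. The statements about $\psi$ below assume $1\le\psi/\phi^2\le M$.

- If $t_i\ge\nu$, then $\phi_i^-\ge\phi/2$. The first two ratios are then at most $2\sqrt M<T_i$, so they are below $1/T_i$. Hence $\phi_i^+\le\phi/T_i$ and $\psi_i^+\le\psi/T_i$.
- If $t_{i+1}\le\nu$, then $\phi_i^+\ge\phi/2$. The first and third ratios then exceed $1/T_i$, so they exceed $T_i$. Hence $\phi_i^-\le\phi/T_i$ and $\psi_i^-\le\psi/T_i$.

Any interval $[k,l]$ of positive integers with $l>(1+4\varepsilon)k$ contains two consecutive thresholds. If $k\le1/\varepsilon$, both $k$ and $k+1$ are thresholds. Otherwise the first two thresholds from $k$ onward are at most $(1+\varepsilon)(1+2\varepsilon)k\le(1+4\varepsilon)k$. The last such pair in the interval has $t_i>l/4$.

Therefore either distribution gives mass at most $C/(Kj^6)$ to $[j,\infty)$ when $j>(1+4\varepsilon)\nu$. It also gives mass at most $C/(K\nu^6)$ to the integers below $(1-4\varepsilon)\nu$. Summing against $(j+\nu)^4$ proves the lemma. ∎

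**Theorem 5** *Let $r$ be $U$ or the MTTF, let sampling be direct or load-free, and let $0<\eta\le1/2$. Then (4.6) and (4.7) hold at every $M$-regular load $\rho\le1$ outside a set whose logarithmic measure is at most (4.5).*

**Proof.** Let $\varepsilon$ be $\eta$ times a sufficiently small constant depending on $b$, and put
$$K=\kappa^2/\varepsilon^2,\qquad \delta=\varepsilon^5/(MK).$$
Expectations without a subscript refer to the original chain. Thus $\|\xi\|^2=E[L(\xi/P)^2]$, where $L$ is a function of $\omega^-$ and equals one under direct simulation.

*Step 1: the exceptional set.* Discard the loads above $\rho_*$. If no regular load remains, there is nothing more to prove. Otherwise choose a remaining regular load $\rho_1$ that exceeds half the supremum of such loads, and discard $(\delta\rho_1,2\rho_1]$.

On $\rho\le\delta\rho_1$, apply Lemma 4 with $u=\log\rho$ and
$$\phi_j=P(A,\,n=j),\qquad \psi_j=E[L;\,A,\,n=j].$$
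For direct simulation, take $\psi_j=0$ and use only the assertion about $\phi_j$. The growth condition follows from (7.1), and Step 2 shows that $\psi$ is finite. For a load-free scheme, $\psi/\phi^2=V_0\in[1,M]$ at every regular load.

Discard the set given by the lemma. The total discarded measure is bounded by (4.5). Fix a remaining regular load, with its integer $\nu$.

*Step 2: the denominator.* We claim that
$$E[LN^4;\,N\ge2]\le C\varepsilon^2,\qquad E[L;\,N=1]\le CM. \tag{7.2}$$
For direct simulation this follows from Lemma 2.

For a load-free scheme, (7.1) shows that a stopped path with $n=j\ge1$ has $P_\rho^2\le\delta^jP_{\rho_1}^2$. Since $\rho_1$ is regular, $E[L;n=j]\le\delta^jM$. By A4, $N\ge2$ exactly when $n\ge1$. Lemma 2 therefore bounds the first expectation by $C\sum_{j\ge1}(j+1)^4\delta^jM\le C\varepsilon^2$. A path with $N=1$ has at most $b$ repairs, so $P_\rho\le(1+\rho_1)^bP_{\rho_1}$. This bounds the second expectation.

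By (7.2), Lemma 3 and $\rho\le\delta$,
$$\|(y/h)'\|\le C\varepsilon,\qquad \|N1_{\{N\ge2\}}\,y/h\|\le C\varepsilon .$$
Now $x$ vanishes when $N=1$, and $\|x/g\|\ge1$ by the Cauchy–Schwarz inequality. Restricting $w$ to $\{N\ge2\}$ and to $\{N=1\}$ in turn gives
$$\|w\|\ge\tfrac12\|x/g\|\ge\tfrac12,\qquad \|Ny/h\|\le C\|w\|. \tag{7.3}$$

*Step 3: the numerator.* Let $P_1=P(\cdot\mid A)$, and let $P_2$ be the law proportional to $L1_AP$. They coincide under direct simulation. Under both, the sample continues after $\omega^-$ with the original dynamics.

Let $B$ be the event that $|n-\nu|>4\varepsilon\nu$ or $n^+>\varepsilon n$. We claim that
$$E_i[(N+\nu)^4;\,B]\le C/K,\qquad i=1,2. \tag{7.4}$$
On $\{|n-\nu|>4\varepsilon\nu\}$, this follows from Lemma 4 and the last assertion of Lemma 2. On the rest of $B$ we have $\nu\le2N$, so Lemma 2 gives the bound $C\rho/\varepsilon^5\le C/K$.

Put $Z=x'/x=1+S+G'/G$ on $A$. Since $|G'/G|\le\rho$, (2.1) gives $|Z-N|\le C\rho N$. So off $B$,
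$$|Z-(\nu+1)|\le C\varepsilon\nu .$$
By A3, $1/(C\kappa N)\le G\le CN$ on $A$. Since $P_i(B)\le1/2$ by (7.4), it follows that
$$E_1G\ge\frac1{C\kappa\nu},\qquad E_2G^2\ge\frac1{C\kappa^2\nu^2}.$$
Now split each expectation according to $B$ and use (7.4). First, $g'/g=E_1[GZ]/E_1G$ satisfies
$$|g'/g-(\nu+1)|\le C\varepsilon\nu+C\kappa\nu/K\le C\varepsilon\nu .$$
Second,
$$\frac{\|(x/g)'\|^2}{\|x/g\|^2}=\frac{E_2[G^2(Z-g'/g)^2]}{E_2G^2}\le C\varepsilon^2\nu^2+\frac{C\kappa^2\nu^2}{K}\le C\varepsilon^2\nu^2. \tag{7.5}$$

*Step 4: conclusion.* Since $h'/h=O(\rho)$, we have $e\ge\nu/2$. By Step 2, (7.3) and (7.5), $\|w'\|\le C\varepsilon\nu\|w\|$. Together with (4.3) and the choice of $\varepsilon$, this proves (4.6).

For (4.7), each transition probability has a logarithmic gradient of norm at most $2$. The quantities $q(0)$, $G$ and $H$ have logarithmic gradients of norm at most $1$ wherever they are positive. Hence $|\nabla x|\le CNx$ and $|\nabla y|\le CNy$.

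Since $N\le2Z$ on $A$, Step 3 gives $|\nabla g|\le C\nu g$ and $\|Nx\|\le C\nu\|x\|$. Lemmas 2 and 3 give $|\nabla h|\le Ch$. With (7.3), these bounds yield
$$\Big(\sum_k\varsigma_k^2\Big)^{1/2}=\big\|\,|\nabla(rw)|\,\big\|\le Cr\nu\|w\|\le C|r'|\sigma_0 .$$
The same bounds supply the finite second moments that the delta method requires. ∎

**Proposition 1** *The following hold for direct simulation of ladders.*

*(a) For each $d\ge2$ and $\rho>0$, the supremum of $R$ is infinite.*

*(b) For each $d\ge2$, the supremum of the left side of (4.1) is $1/(d-1)$.*

*(c) If $\eta\le1/4$ and $\kappa>100$, some ladder has $\sigma_1/\sigma_0>1+\eta$ for $U$ on a set of loads in $(0,1)$ of logarithmic measure at least $\lfloor1/(4\eta)\rfloor\log(\kappa/100)$.*

**Proof.** Given $A$, the index $n$ has weights proportional to $z_jp^j$, and $S=(1-p)n$. Let $\mu$ be the conditional mean of $n$. Then $R-1=\operatorname{Var}(n\mid A)/\mu^2$ and $p\,d\mu/dp=\operatorname{Var}(n\mid A)$. For (a) and (b), support $z$ on $\{d-1,J\}$.

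(a) At the given load, choose $z$ so that $J$ has conditional probability $(d-1)/(J+d-1)$. Then
$$R=\frac{(J+d-1)^2}{4J(d-1)},$$
which is unbounded in $J$.

(b) Since $dv=(1-b\rho)\,dp/p$, the integral over $(0,\rho_0)$ is at least
$$(1-b\rho_0)\Big(\frac1{d-1}-\frac1{\mu(\rho_0)}\Big).$$
Let $z_{d-1}\to0$, so that $\mu(\rho_0)\to J$. Then let $J\to\infty$ and $\rho_0\to0$.

(c) Take $J=2\lfloor1/(4\eta)\rfloor$ and $z_j\propto\zeta^{(J-j)^2}$. Let $\beta_j=\kappa$ for odd $j$ and $\beta_j=1$ for even $j$. For odd $j<J$, consider the window of loads
$$p=\xi\,z_j/z_{j+1},\qquad 10/\kappa^2\le\xi\le1/(10\kappa).$$
Let $\zeta\to0$. The $J/2$ windows become disjoint and move to $\rho=0$, and each has logarithmic measure at least $\log(\kappa/100)$.

Uniformly on the window, only the cycles through $j^*$ and $(j+1)^*$ contribute to the numerator in the limit. Their values of $Z=x'/x$ tend to $j+1$ and $j+2$. Their limiting weights are in the ratio $\kappa^{-1}:\xi$ in $EG$, and $\kappa^{-2}:\xi$ in $EG^2$.

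The terms involving $y$ have bounded norm, while $\|x/g\|\ge\gamma^{-1/2}\to\infty$. So $\sigma_1/\sigma_0$ has the same limit as
$$\frac{(E[G^2Z^2]/EG^2)^{1/2}}{E[GZ]/EG}.$$
This limit is at least
$$\frac{j+1+10/11}{j+1+1/11}\ \ge\ 1+\frac{9}{11(J+1)}\ \ge\ 1+\frac{12}{11}\,\eta ,$$
because $J+1\le3/(4\eta)$. A sufficiently small $\zeta$ completes the proof. ∎

**Proposition 2** *For direct simulation of the queue of Section 4.4 at any $\rho>1$, we have $R\to\infty$ as $k\to\infty$.*

**Proof.** The gambler's ruin formula gives $\gamma=(1-\rho^{-1})/(1-\rho^{-k})$. Thus
$$e_\gamma=\frac1{\rho-1}-\frac k{\rho^k-1},$$
and both $e_\gamma$ and $e_\gamma'$ converge as $k\to\infty$. On $A$ we have $-S'=(\tau-1)p(1-p)\ge(k-1)p(1-p)$. Hence
$$\operatorname{Var}(S\mid A)=e_\gamma'-E[S'\mid A]\to\infty ,$$
and so $R=1+\operatorname{Var}(S\mid A)/e_\gamma^2\to\infty$. ∎
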